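# ORDER STABILITY FROM A HARMONIC MEAN: A SHORT PROOF OF THE DEPTH–ENERGY BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Anonymous (2026) proves that two decoding orders of a positive masked conditional table satisfy $\mathrm{TV}^2\le 15DE$ when they are joined by $D$ swap layers of total source-weighted Hellinger energy $E$. We prove this with $27/8$ in place of $15$. The estimate for one layer consists of a telescoping sum and two applications of Cauchy–Schwarz. It follows the quantity $PQ/(P+2Q)$ down the tree of prefixes, where the loss at each node is at most that node's contribution to the energy. No stopping time, martingale, or external chain rule is used. The same calculation recovers the Hellinger and adaptive-block versions of the theorem. A short verification of the matching lower bound completes the depth law.

## 1 INTRODUCTION

The output law of a masked generator can depend on the order in which positions are revealed. Kim (2026) decomposes this dependence along adjacent swaps. The main theorem of Anonymous (2026, Theorem 2), which we call the source paper, bounds it by the depth and energy of a swap route. The difficulty lies within a single layer. Local errors must add in square, although the blocks are dependent and the errors are averaged under only one of the two laws. Our question is: *which quantity loses at most the local energy at each reveal?*

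**A harmonic mean telescopes.** For a prefix $h$ with probabilities $P(h)$ and $Q(h)$, take
$$w(h)=\frac{P(h)Q(h)}{P(h)+2Q(h)}.$$
Cauchy–Schwarz shows that the children of $h$ together retain at least a fraction $(1-d)^2$ of $w(h)$, where $d$ is the local squared Hellinger distance. Since $w(h)\le P(h)/2$, the loss is at most $P(h)d$, however large $Q(h)/P(h)$ may be. Summing these losses gives the one-layer bound (Lemma 1), and the triangle inequality gives the theorem (Theorem 2).

**Relation to prior work.** Up to its constant, Lemma 1 is known, and three earlier arguments lead to it.

- The source paper (Lemma 11) follows the geometric mean $\sqrt{PQ}$, which is not bounded by a multiple of $P$. It therefore stops the likelihood ratio at a threshold, bounds the stopped laws, and separately controls the discarded suffix. The resulting constant for $\mathrm{TV}^2$ is $15$.
- Jayram (2009) obtains a Hellinger chain rule from hybrid laws, a cut-and-paste identity, and a dyadic induction in Euclidean space. Foster et al. (2024, Lemma D.2) state such a rule with constant $7$, and Zhuo and Nagarajan (2026, Theorem 4) quote it with constant $4$. These give $14$ and $8$ for $\mathrm{TV}^2$.
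- The closest work is the Hellinger-process bound of Kabanov, Liptser and Shiryaev (1986); see also Jacod and Shiryaev (2003, Section V.4). It gives the constant $4$ by estimating the quadratic variation of a density martingale under $(P+Q)/2$.

The symmetric harmonic mean is implicit in the last argument, as a posterior variance. Our contribution is the one-line step (5), which replaces that martingale calculation, together with the unequal weights that improve the constant. Section A writes out the classical argument on a finite tree for comparison. Our final step, (7), is the standard bound of total variation by a weighted Le Cam divergence (Le Cam, 1986; Györfi and Vajda, 2001). No result from these papers is assumed below.

## 2 SWAP LAYERS AND THEIR ENERGY

The setting is that of the source paper. There are $n$ coordinates with finite alphabets. For each context $h=(S,x_S)$ and each $i\notin S$, a table supplies a strictly positive probability vector $q_i(\cdot\mid h)$. A context does not record the order in which it was revealed. A permutation $\pi$ defines the law
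$$P_\pi(x)=\prod_{t=1}^n q_{\pi_t}(x_{\pi_t}\mid x_{\pi_{<t}}).$$
For $f=(S;i,j)$, the two ways to reveal the pair after $h=(S,x_S)$ are
$$A_f(a,b\mid h)=q_i(a\mid h)\,q_j(b\mid h,i=a),\qquad B_f(a,b\mid h)=q_j(b\mid h)\,q_i(a\mid h,j=b).$$
Write $\mathrm{TV}(P,Q)=\frac12\sum|P-Q|$ and
$$H^2(P,Q)=\tfrac12\sum(\sqrt P-\sqrt Q)^2=1-\sum\sqrt{PQ}. \tag{1}$$

A *route* is a sequence of permutations $\pi^{(0)},\dots,\pi^{(D)}$, each obtained from its predecessor by a *layer* of disjoint adjacent swaps. For a swap $f$ in layer $\ell$, let $R_{\ell f}$ be the law under $P_{\pi^{(\ell-1)}}$ of the coordinates preceding the pair. The energies are
$$E_\ell=\sum_{f\text{ in layer }\ell}\mathbb E_{h\sim R_{\ell f}}H^2\big(A_f(\cdot\mid h),B_f(\cdot\mid h)\big),\qquad E=\sum_{\ell=1}^D E_\ell. \tag{2}$$

## 3 A HARMONIC MEAN CONTROLS ACCUMULATION

We use Cauchy–Schwarz in the form
$$\sum_a\frac{u_a^2}{v_a}\ge\frac{(\sum_a u_a)^2}{\sum_a v_a}\qquad(v_a>0). \tag{3}$$

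Let $P,Q$ be positive laws on the leaves of a finite rooted tree, such as a tree of prefixes. Write $P(h),Q(h)$ for the probabilities of passing through a node $h$, and $ha$ for its children. The transition laws are $P_h(a)=P(ha)/P(h)$ and $Q_h(a)=Q(ha)/Q(h)$.

**Lemma 1** (One-sided energy bound)**.** *Put $d(h)=H^2(P_h,Q_h)$ and $\mathcal E=\sum_{h\text{ internal}}P(h)d(h)$. Then*
$$\mathrm{TV}^2(P,Q)\le\tfrac{27}{8}\,\mathcal E. \tag{4}$$

*Proof.* Define $w=PQ/(P+2Q)$ at every node. Then $w\le P/2$, and $w=1/3$ at the root. At an internal node, (3) and (1) give
$$\sum_a w(ha)\ \ge\ \frac{\big(\sum_a\sqrt{P(ha)Q(ha)}\big)^2}{P(h)+2Q(h)}\ =\ w(h)\big(1-d(h)\big)^2\ \ge\ w(h)-P(h)d(h). \tag{5}$$
Sum over the internal nodes. The values of $w$ cancel except at the root and the leaves, so
$$\sum_{\text{leaves}}w\ \ge\ \tfrac13-\mathcal E. \tag{6}$$
Now apply (3) on the leaves, using $2(P-Q)^2=(2P+Q)(P+2Q)-9PQ$:
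$$\frac{\big(2\,\mathrm{TV}(P,Q)\big)^2}{3}\ \le\ \sum_{\text{leaves}}\frac{(P-Q)^2}{P+2Q}\ =\ \frac32-\frac92\sum_{\text{leaves}}w\ \le\ \frac92\,\mathcal E. \tag{7}$$
This is (4). □

**Theorem 2** (Depth–energy stability)**.** *Every positive masked conditional table and every route satisfy*
$$\mathrm{TV}(P_{\pi^{(0)}},P_{\pi^{(D)}})\le\min\Big\{1,\ \sqrt{\tfrac{27}{8}}\sum_{\ell=1}^D\sqrt{E_\ell}\Big\},\qquad \mathrm{TV}^2(P_{\pi^{(0)}},P_{\pi^{(D)}})\le\tfrac{27}{8}DE. \tag{8}$$

*Proof.* Fix a layer $\ell$ and cut $\pi^{(\ell-1)}$ into consecutive blocks: the swapped pairs and the remaining singletons. The order $\pi^{(\ell)}$ reveals the same blocks in the same sequence. Thus $P=P_{\pi^{(\ell-1)}}$ and $Q=P_{\pi^{(\ell)}}$ are laws on the leaves of one tree, whose nodes at depth $t$ are the assignments to the first $t$ blocks.

If the block after $h$ is a singleton, then $P_h=Q_h$. If it is a swapped pair $f$, the transition laws are $A_f(\cdot\mid h)$ and $B_f(\cdot\mid h)$, and $P(h)=R_{\ell f}(h)$. Hence $\mathcal E=E_\ell$, and Lemma 1 gives $\mathrm{TV}(P,Q)\le\sqrt{27E_\ell/8}$.

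The triangle inequality and $\mathrm{TV}\le1$ give the first claim. The second follows from $(\sum_\ell\sqrt{E_\ell})^2\le DE$. □

The hypotheses are those of the source theorem and $27/8<15$, so this completes its proof at full strength.

## 4 EXTENSIONS AND SHARPNESS

**Other weights and the Hellinger form.** For $c>0$, the function $w=PQ/(P+cQ)$ is at most $P/c$ and equals $1/(1+c)$ at the root. The same telescoping gives $\sum_{\text{leaves}}w\ge 1/(1+c)-2\mathcal E/c$. Since $c(P-Q)^2=(cP+Q)(P+cQ)-(1+c)^2PQ$, it follows that
$$\sum_{\text{leaves}}\frac{(P-Q)^2}{P+cQ}\le\frac{2(1+c)^2}{c^2}\,\mathcal E. \tag{9}$$
The resulting constant for $\mathrm{TV}^2$ is $(1+c)^3/(2c^2)$, which is smallest at $c=2$.

Taking $c=1$ and using $(\sqrt P-\sqrt Q)^2\le(P-Q)^2/(P+Q)$ gives $H^2(P,Q)\le4\mathcal E$. Since $H$ is a metric,
$$H^2(P_{\pi^{(0)}},P_{\pi^{(D)}})\le4\Big(\sum_\ell\sqrt{E_\ell}\Big)^2.$$
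The source paper uses these two Hellinger bounds, with constant $15/2$, in its replay and repair results. Its stopping argument can therefore be omitted there too.

**Shared adaptive blocks.** Suppose two decoders choose the next singleton or unordered pair by a common rule based on completed blocks, and differ only in how they orient pairs. Their transcripts lie on a common tree, so Lemma 1 applies. A randomized choice of block is an extra node with $d=0$, with its zero-probability branches deleted. Passing from transcripts to outputs cannot increase total variation. The one-layer bound therefore holds in this setting as well.

The factor $D$ is necessary. The next statement is Theorem 3 of the source paper with the new upper constant, and the construction is taken from there. We parametrize the bias by a sine, so that all swaps have the same energy.

**Theorem 3** (Matching depth dependence)**.** *Let $g,D\ge1$ be integers and let $0<|\theta|D\sqrt g\le1/(2\sqrt3)$. Some positive binary table has a route with $m=gD$ swaps and minimum possible depth $D$, whose endpoint laws $P_0,P_1$ are products and satisfy*
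$$\tfrac16DE\le\mathrm{TV}^2(P_0,P_1)\le\tfrac{27}{8}DE,\qquad E=m\big(1-\cos(\theta/2)\big)=\Theta(m\theta^2). \tag{10}$$

*Proof.* Take $g$ consecutive groups, each with one main sign followed by $D$ auxiliary signs. Auxiliaries are fair in every context. When $k$ auxiliaries of its group have been revealed, a main sign equals $x\in\{-1,1\}$ with probability
$$\tfrac12(1+x\sin k\theta)=\tfrac12\big(\cos(k\theta/2)+x\sin(k\theta/2)\big)^2.$$
In each of $D$ layers, move every main sign one slot to the right. No shorter route has these endpoints, because a layer moves a coordinate by at most one slot. The bracket above is positive, so (1) shows that every swap has energy $1-\cos(\theta/2)\le\theta^2/8$.

The main signs are independent, with mean $0$ under $P_0$ and mean $b=\sin D\theta$ under $P_1$. Their sum $T$ has $\mathbb E_{P_0}T^4=3g^2-2g\le3g^2$. Since $gb^2\le1/12$,
$$\chi^2:=\sum\frac{(P_1-P_0)^2}{P_0}=(1+b^2)^g-1\le e^{gb^2}-1\le\tfrac43gb^2.$$
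Two applications of Cauchy–Schwarz give
$$(gb)^2=\Big(\sum T(P_1-P_0)\Big)^2\le2\,\mathrm{TV}\sum T^2|P_1-P_0|\le2\,\mathrm{TV}\sqrt{3g^2\chi^2}\le4g^{3/2}|b|\,\mathrm{TV}.$$
As $|b|\ge\frac2\pi D|\theta|\ge D|\theta|/\sqrt3$, we obtain
$$\mathrm{TV}^2\ge gb^2/16\ge gD^2\theta^2/48\ge DE/6.$$
The upper bound is Theorem 2. □

## 5 DISCUSSION AND LIMITATIONS

The proof uses two properties of the harmonic mean. Its relative loss in one step is controlled by the local Hellinger distance, as for the geometric mean. Unlike the geometric mean, it is also bounded by a multiple of the source probability, so large likelihood ratios need no separate treatment.

We do not determine the optimal constant in (8). Taking $g=D=1$ and $\theta\to0$ in Theorem 3 gives $\mathrm{TV}^2/E\to2$, so it lies in $[2,27/8]$. The source paper's fixed–adaptive separation and its sampling guarantees for repair are separate results and are not reproved here.

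## AI USE STATEMENT

An AI system produced this note. The proofs have not been machine-checked. The constant and method attributed to Kabanov, Liptser and Shiryaev, and the outline of Jayram's argument, are reported from memory. Section A derives the finite-state form of the former in full.

## A THE CLASSICAL MARTINGALE ARGUMENT ON A FINITE TREE

This section is for comparison only. Introduce the mixture $M=(P+Q)/2$ and the posterior $z=P/(P+Q)$. Under $M$, the posterior is a martingale started at $1/2$, and $\mathrm{TV}=\mathbb E_M|2z(\text{leaf})-1|$. Jensen's inequality and orthogonality of martingale increments give
$$\mathrm{TV}^2\le4\sum_{h\text{ internal}}M(h)\operatorname{Var}_{a\sim M_h}z(ha).$$
Fix $h$ and abbreviate $z=z(h)$, $p=P_h(a)$, $q=Q_h(a)$. Bayes' rule gives
$$M_h(a)=zp+(1-z)q,\qquad z(ha)-z=\frac{z(1-z)(p-q)}{zp+(1-z)q}.$$
Factor $p-q=(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$ and use the pointwise inequality $z(1-z)(\sqrt p+\sqrt q)^2\le zp+(1-z)q$. Then
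$$\operatorname{Var}_{a\sim M_h}z(ha)=z^2(1-z)^2\sum_a\frac{(p-q)^2}{zp+(1-z)q}\le2z(1-z)\,d(h).$$
Finally, $2M(h)z(1-z)\le P(h)$ returns the average to the source law and yields $\mathrm{TV}^2\le4\mathcal E$.

The identity $2Mz(1-z)=PQ/(P+Q)$ connects this argument to the case $c=1$ of (9). In Section 3, the posterior process, the orthogonality step, the Bayes increment, and the conditional variance estimate are all replaced by (5) and its sum.
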